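# Sharp accuracy of cyclic coordinate descent in replicated nonconvex hydrothermal problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case accuracy of cyclic coordinate descent after $k$ sweeps when a set of hydro-plants is replicated $n$ times. The plants are hydraulically independent and are optimized exactly, one at a time and copy after copy. Their sets of outputs are bounded but otherwise arbitrary. The error is the excess over the *global* minimum, in a unit that makes it a cost per copy when the demand and the thermal plants are replicated too. For a quadratic thermal cost, the worst-case error has exact order $k^{-1/2}+1/\log n$. For convex plants and the same cost, the best bound valid for all $n$ has order $k^{-1/2}$ with one plant per copy and order $1/\log k$ with two. For any convex thermal cost with Lipschitz derivative, the error is $O(1/\log\min\{k,n\})$. Analogous upper bounds hold, with high probability, for distinct plants on a fixed time grid that are numbered once at random.

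**Keywords** Hydrothermal coordination · Coordinate descent · Nonconvex optimization · Worst-case complexity

## 1 Introduction

This paper studies the descent algorithm that Bayón, Grau, Ruiz and Suárez [1], building on [2], proposed for hydrothermal systems with pumped storage. The algorithm optimizes one hydro-plant at a time in a fixed order, and the convergence theorem of [1] concerns subsequences that tend to a fixed point. To assess the method on large systems, the authors duplicated their five hydro-plants and saw the number of sweeps rise from 10 to 20. Two questions remain. Does the algorithm approach the global minimum when the plants are not convex? How many sweeps does it need as the number of copies grows?

Large nonconvex scheduling problems are usually treated by convexification. The duality gap is relatively small when there are many plants [3, 4]. Bonnans et al. [5] obtain a feasible point with relative error $O(1/m)$ for $m$ agents by a stochastic Frank–Wolfe method, and [6] gives a related approach. These methods rely on dual prices or on convex combinations of schedules, and their guarantees do not apply to the algorithm of [1].

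Coordinate descent itself has been analysed mainly for convex problems. Linear rates [7] depend on constants of the instance. The bounds of order $1/k$ [8, 9] grow with the number of blocks, and such growth is unavoidable in general [10]. Sun and Ye [11] showed that even identical quadratic blocks can require a number of sweeps quadratic in their number. A new random order at each sweep repairs that example [12], and the effect of renumbering on linear systems is studied in [13]. We know of no guarantee of global accuracy for the cyclic method with nonconvex blocks in a number of sweeps independent of the number of blocks.

We give such a guarantee and show that it is sharp. Suppose that the plants are hydraulically independent, that their outputs are bounded, and that each one-plant problem is solved globally. Let $E_k$ be the error after $k$ sweeps, normalized as in (4) below. For a quadratic thermal cost, the worst-case orders of $E_k$ for $n$ copies of $p$ plants are as follows.

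| Plants | Worst case of $E_k$ |
|---|---|
| arbitrary, $n$ given and large | $k^{-1/2}+1/\log n$ |
| convex, $p=1$, supremum over $n$ | $k^{-1/2}$ |
| convex, $p\ge2$ fixed, supremum over $n$ | $1/\log k$ |

Thus $O(\varepsilon^{-2})$ sweeps give global accuracy $\varepsilon$ for all sufficiently large $n$. The logarithm is perhaps unexpected. Every fixed point has error at most $1/(2n)$, and yet the algorithm can remain at error $c/\log n$ for any prescribed number of sweeps. We also obtain upper bounds for non-quadratic thermal costs and for distinct plants. The worst cases are taken over all bounded sets of outputs; we do not claim that the particular generation model of [1] attains them.

The proof treats the successive outputs and prices as signals. It starts from an approximate form of the correlation inequality for monotone maps that underlies the multiplier method of stability theory [14, 15]. The new steps are a summation of this inequality over all scales, from one copy to one sweep, and a construction showing that every scale is needed.

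## 2 Statement of the problem

Consider $m$ hydro-plants, a thermal equivalent with cost $\Psi$, and a demand $P_d\in L^2(0,T)$. The problem is to minimize

$$J(\mathbf z)=\int_0^T\Psi\Big(P_d(t)-\sum_{i=1}^m H_i(t,z_i(t),\dot z_i(t))\Big)\,dt,\qquad z_i\in\Theta_i. \tag{1}$$

Here $z_i$ is the discharged volume, $H_i$ is the generated power, and $\Theta_i$ contains all the constraints of plant $i$. We write $J^*$ for the infimum, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,T)$. We assume the following throughout.

- **(A1)** $\Psi:\mathbb R\to\mathbb R$ is convex and $\Psi'$ is $M$-Lipschitz, with $M>0$.
- **(A2)** $H_i$ and $\Theta_i$ involve only $z_i$. The set of outputs $K_i=\{H_i(\cdot,z_i,\dot z_i):z_i\in\Theta_i\}$ is nonempty and has finite diameter $\rho_i$ in $L^2(0,T)$.
- **(A3)** The one-plant problems met by the algorithm have global minimizers.

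No regularity of $H_i$ is required, so variable head, pumping, reservoir limits and forbidden zones are all allowed. A basin of coupled plants is covered when it is optimized as a single block. We call plant $i$ *convex* if $K_i$ is convex.

From now on we work with the outputs $x_i\in K_i$. Put

$$f(y)=\int_0^T\Psi(P_d-y)\,dt,\qquad \lambda(y)=\Psi'(P_d-y)=-\nabla f(y).$$

Then $J=f(\sum x_i)$, and $\lambda$ is the marginal price. It is $M$-Lipschitz, and (A1) gives the standard inequalities

$$\frac1{2M}\|\lambda(y')-\lambda(y)\|^2\le f(y')-f(y)+\langle\lambda(y),y'-y\rangle\le\frac M2\|y'-y\|^2, \tag{2}$$

$$\|\lambda(y')-\lambda(y)\|^2\le M\langle\lambda(y')-\lambda(y),\,y-y'\rangle. \tag{3}$$

Subtracting a reference output $o_i\in K_i$ from each $K_i$, and $\sum o_i$ from the demand, does not change the problem. We denote by $\sigma_K(\lambda)=\sup_{x\in K}\langle\lambda,x\rangle$ the support function of a set $K$.

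**Definition 1** The system is *replicated* if its list of plants consists of $n$ consecutive copies of the same list of $p$ plants. In that case $\rho=\rho_1+\dots+\rho_p$.

**Definition 2** The list is *$(n,\rho)$-balanced* if, after subtracting reference outputs, it can be cut into $n$ consecutive groups with these properties:

(i) The diameters of the plants in each group add up to at most $\rho$.

(ii) If $\sigma_g$ is the support function of the sum of the sets in group $g$, then
$$|\sigma_g(\lambda)-\sigma_g(\lambda')-\sigma_1(\lambda)+\sigma_1(\lambda')|\le M\rho^2\qquad\text{for all }\lambda,\lambda'\in\lambda(K_1+\dots+K_m).$$

A replicated system is $(n,\rho)$-balanced, with all the $\sigma_g$ equal.

## 3 Approximate minimum condition

The first result takes the place of the coordination equations, which need not be available here.

**Proposition 1** *Let $x_i\in K_i$ for all $i$, let $y=\sum x_i$, and let $\lambda=\lambda(y)$.*

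(i) *If $x_i$ minimizes $J$ with the other plants fixed, then $\sigma_{K_i}(\lambda)\le\langle\lambda,x_i\rangle+M\rho_i^2/2$. The last term can be omitted if $K_i$ is convex.*

(ii) *$f(y)-J^*\le\sum_i\big[\sigma_{K_i}(\lambda)-\langle\lambda,x_i\rangle\big]$.*

*Proof* For $x\in K_i$, inequality (2) gives
$$0\le f(y+x-x_i)-f(y)\le-\langle\lambda,x-x_i\rangle+\tfrac M2\|x-x_i\|^2.$$
This proves the general statement in (i). If $K_i$ is convex, replace $x$ by $x_i+t(x-x_i)$, divide by $t$ and let $t\downarrow0$. For (ii), use $f(y)-f(y')\le\langle\lambda,y'-y\rangle$ for every admissible total output $y'$. □

A fixed point is therefore within $\frac M2\sum\rho_i^2$ of the global minimum, an estimate of the same type as [5, Proposition 2.6]. The difficulty is that the algorithm need not come near a fixed point in any bounded number of sweeps.

## 4 Definition of the descent algorithm

Start from any admissible $\mathbf z^0$. A *sweep* replaces $z_1,\dots,z_m$, in this order, by a global minimizer of $J$ with the other plants fixed. Ties are broken arbitrarily. Let $\mathbf z^k$ be the schedule after $k\ge1$ sweeps. For an $(n,\rho)$-balanced list, define

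$$E_k=\frac{J(\mathbf z^k)-J^*}{M(n\rho)^2}. \tag{4}$$

To interpret this unit, suppose that the demand and the thermal plants are replicated as well. The thermal equivalent is then $n\Psi_1(x/n)$, so $M=M_1/n$. Hence $M_1\rho^2E_k$ is the excess cost per copy.

In the rest of this section and in Section 5, the list is balanced, $0\in K_i$ for all $i$, and units are chosen so that $M=\rho=1$.

Count time in groups. Let $X_j$, $j\ge1$, be the total output of the $j$-th group to be updated, just after its update. Let $X_{1-n},\dots,X_0$ be the initial outputs of the groups. Extend $\sigma_g$ periodically in $g$, and put

$$y_j=X_{j-n+1}+\dots+X_j,\qquad\lambda_j=\lambda(y_j).$$

Then $\|X_j\|\le1$, $\|y_j-y_{j-1}\|\le1$, each $\sigma_j$ is 1-Lipschitz, and $f(y_j)$ is nonincreasing.

**Proposition 2** (i) *For $j\ge1$, $\ \sigma_j(\lambda_j)\le\langle\lambda_j,X_j\rangle+\frac12$.*

(ii) *For $j\ge n$, $\ f(y_j)-J^*\le\frac n2+\sum_{h=1}^{n-1}\|\lambda_j-\lambda_{j-h}\|$. In particular, $E_k\le\frac12$.*

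*If each group is a single convex plant, the additive terms $\frac12$ and $\frac n2$ can be omitted.*

*Proof* The price just after the update of plant $a$ differs from $\lambda_j$ by at most $\sum_{b>a}\rho_b$, where the sum is over its group. The function $\lambda\mapsto\sigma_{K_a}(\lambda)-\langle\lambda,x_a\rangle$ is $\rho_a$-Lipschitz. By Proposition 1(i),
$$\sigma_j(\lambda_j)-\langle\lambda_j,X_j\rangle\le\sum_a\Big(\frac{\rho_a^2}2+\rho_a\sum_{b>a}\rho_b\Big)\le\frac12 .$$
It follows that $\sigma_l(\lambda_j)-\langle\lambda_j,X_l\rangle\le\frac12+\|\lambda_j-\lambda_l\|$ for $l\ge1$. Sum over $j-n<l\le j$ and apply Proposition 1(ii). The bound $E_k\le\frac12$ follows from $\|\lambda_j-\lambda_{j-h}\|\le h$. The convex case uses the second statement of Proposition 1(i). □

## 5 Convergence of the algorithm

By Proposition 2, it suffices to show that the price varies little during a typical sweep. The letters $C$ and $c$ denote positive absolute constants.

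Fix $k\ge4$ and put $N=kn$. Let $\tilde X_j=X_j$ for $1\le j\le N$, and $\tilde X_j=0$ for all other $j\in\mathbb Z$. Define
$$\tilde y_j=\sum_{l=0}^{n-1}\tilde X_{j-l},\qquad\tilde\lambda_j=\lambda(\tilde y_j),\qquad\Lambda_j=\tilde\lambda_j-\lambda(0).$$
Every $\tilde y_j$ is an admissible total output. The sequence $\Lambda_j$ has finite support and satisfies
$$\|\Lambda_j-\Lambda_{j'}\|\le\min\{n,|j-j'|\}.$$
Moreover, $\tilde\lambda_j=\lambda_j$ for $n\le j\le N$. For $h\in\mathbb Z$ put

$$R(h)=\frac1N\sum_{j\in\mathbb Z}\langle\tilde X_j,\Lambda_j-\Lambda_{j+h}\rangle,\qquad S(h)=\frac1N\sum_{j\in\mathbb Z}\|\Lambda_{j+h}-\Lambda_j\|^2 .$$

Average Proposition 2(ii) over $2n\le j\le N$, a range with at least $N/2$ terms. Monotonicity of the cost and the Cauchy–Schwarz inequality give

$$n^2E_k\le\frac n2+\sum_{h=1}^{n-1}\sqrt{2S(h)}. \tag{5}$$

We estimate $S$ through four lemmas. The first says that $R$ is almost minimal at $0$ and at $n$.

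**Lemma 1** (i) *$R(h)\ge-\frac32-2|h|/k$ for every $h$. For identical convex plants with $p=1$, the term $\frac32$ can be omitted.*

(ii) *$R(0)=0$ and $R(n)\le0$.*

(iii) *If $\Psi$ is quadratic, then $R(h)=R(n-1-h)$.*

*Proof* (i) Put $s_j=\sigma_1(\tilde\lambda_j)$. For $n\le j\le N$, Proposition 2(i) and Definition 2(ii) give
$$\langle X_j,\tilde\lambda_j-\tilde\lambda_{j+h}\rangle\ge\sigma_j(\tilde\lambda_j)-\sigma_j(\tilde\lambda_{j+h})-\tfrac12\ge s_j-s_{j+h}-\tfrac32 .$$
The sum of $s_j-s_{j+h}$ over this range telescopes to $|h|$ differences, each at least $-n$. Each term of $NR(h)$ with $1\le j<n$ is at least $-|h|$. Hence $NR(h)\ge-\frac32N-2n|h|$. For identical convex plants, both errors that make up $\frac32$ vanish.

(ii) Clearly $R(0)=0$. Since $\tilde X_j-\tilde X_{j-n}=\tilde y_j-\tilde y_{j-1}$, convexity gives
$$NR(n)=\sum_j\langle\tilde y_j-\tilde y_{j-1},\tilde\lambda_j\rangle\le\sum_j\big[f(\tilde y_{j-1})-f(\tilde y_j)\big]=0 .$$

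(iii) Now $\Lambda_j=-\Psi''\tilde y_j$. Up to an additive constant, $R(h)$ is a fixed multiple of $\sum_{l=0}^{n-1}\gamma(h-l)$, where $\gamma(l)=\sum_j\langle\tilde X_j,\tilde X_{j+l}\rangle$ is even. □

**Lemma 2** *For $h\ge1$,*
$$S(h)\le\sum_{l=0}^{h-1}\big[R(l)-R(n+l)\big]+\sum_{l=1}^{h}\big[R(n-l)-R(-l)\big].$$

*Proof* Let $A(h)=-\frac1N\sum_j\langle\tilde y_j,\Lambda_{j+h}\rangle$. By (3),
$$S(h)\le\frac1N\sum_j\langle\Lambda_{j+h}-\Lambda_j,\tilde y_j-\tilde y_{j+h}\rangle=2A(0)-A(h)-A(-h).$$
By the definition of $\tilde y_j$, the function $A(h)$ equals $\sum_{l=0}^{n-1}R(h+l)$ plus a constant. The two sums in the statement are $A(0)-A(h)$ and $A(0)-A(-h)$. □

We now pass to Fourier series, with values in the complexification of $L^2(0,T)$. For $\omega\in[-\pi,\pi]$, put
$$s=|1-e^{\mathrm i\omega}|,\qquad a=\Big\|\sum_j\tilde X_je^{-\mathrm ij\omega}\Big\|,\qquad v=s\,\Big\|\sum_j\Lambda_je^{-\mathrm ij\omega}\Big\|.$$
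All integrals below are taken with respect to $d\omega/(2\pi N)$. Parseval's identity gives

$$\int a^2\le1,\qquad\int v^2=S(1)\le2,\qquad S(h)=\int\frac{|1-e^{\mathrm ih\omega}|^2}{s^2}\,v^2 . \tag{6}$$

Let $h_0=1$ if $\Psi$ is quadratic, and $h_0=\lceil n/k\rceil$ otherwise. Write $\beta(u)=\min\{u,1/u\}$.

**Lemma 3** *For $1\le h\le n$,*
$$\int_{\{hs\le1\}}v^2\le40\Big(\int\beta(hs)\,av+\frac{h_0}h+\frac1k\Big).$$

*Proof* Put $e=4(h_0+h/k)$. For $0\le l\le h$, Lemma 1 gives
$$R(-l)\ge-e,\qquad R(n+l)\ge-e .$$
In the quadratic case the second inequality uses $R(n+l)=R(-1-l)$.

Let $D_b(l)=R(b+l)+R(b-l)-2R(b)$. By Lemma 1(ii),
$$R(l)\le D_0(l)+e,\qquad R(n-l)\le D_n(l)+e .$$
Since $|1-e^{\mathrm il\omega}|^2\le\min\{4,h^2s^2\}$, Parseval's identity gives, for every $b$,
$$|D_b(l)|\le\int\frac{|1-e^{\mathrm il\omega}|^2}{s}\,av\le4h\int\beta(hs)\,av .$$
Lemma 2 now yields
$$S(h)\le8h^2\int\beta(hs)\,av+4he .$$
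If $hs\le1$, then $|h\omega|\le\pi/2$, and so $|1-e^{\mathrm ih\omega}|\ge2hs/\pi$. By (6), $S(h)\ge4\pi^{-2}h^2\int_{\{hs\le1\}}v^2$. Combine the two estimates and use $4\pi^2<40$. □

Lemma 3 bounds all the low frequencies of the price by an interaction concentrated near the single frequency $1/h$. That interaction cannot be large at every scale.

**Lemma 4** *Let $L=\lfloor\log_2(n/h_0)\rfloor$. For $1\le h\le n$,*
$$S(h)\le Cn^2\Big(\frac1{(L+1)^2}+\frac1k\Big).$$

*Proof* Put $h_\ell=2^\ell h_0$ for $0\le\ell\le L$, and let
$$r(\omega)=1+\#\{\ell:h_\ell s\le1\}.$$
The indices counted are $0,\dots,r-2$. Thus
$$r^2\le1+3\sum_{\ell:\,h_\ell s\le1}(\ell+1).$$
Summing two geometric series gives
$$\sum_{\ell=0}^L(\ell+1)\beta(h_\ell s)\le2(r-1)+\sum_{i\ge0}(r+i)2^{-i}=4r .$$

Apply Lemma 3 with $h=h_\ell$, multiply by $\ell+1$, and sum over $\ell$. With $Q=\int r^2v^2$, which is finite, (6) gives
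$$Q\le2+120\Big(4\int rav+4+\frac{(L+1)^2}k\Big)\le C\Big(\sqrt Q+1+\frac{(L+1)^2}k\Big).$$
Therefore $Q\le C(1+(L+1)^2/k)$.

We claim that $\min\{n,2/s\}\le2nr/(L+1)$. This is clear if $r=L+2$. Otherwise let $d=L+1-r\ge0$. Then $ns\ge2^dh_{r-1}s>2^d$ and $(L+1)/r\le1+d$. The claim follows from $(1+d)\min\{1,2^{1-d}\}\le2$.

For $h\le n$ we have $|1-e^{\mathrm ih\omega}|/s\le\min\{n,2/s\}$. By (6), $S(h)\le4n^2Q/(L+1)^2$. □

**Theorem 1** *Assume (A1)–(A3), and let the list be $(n,\rho)$-balanced, for instance replicated. For every starting point and every $k\ge1$,*
$$E_k\le\frac C{\log(1+\min\{k,n\})}.$$
*If $\Psi$ is quadratic, then*
$$E_k\le C\Big(\frac1{\sqrt k}+\frac1{\log(1+n)}\Big).$$
*The constant is absolute. In particular, it does not depend on the plants, their number or the demand.*

*Proof* For $k<4$, use $E_k\le\frac12$. Otherwise (5) and Lemma 4 give
$$E_k\le\frac1{2n}+C\Big(\frac1{L+1}+\frac1{\sqrt k}\Big).$$
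In the quadratic case, $L+1\ge c\log(1+n)$. In general $n/h_0\ge\min\{k,n\}/2$, and so $L+1\ge c\log(1+\min\{k,n\})$. □

For convex plants, the dependence on $n$ disappears.

**Corollary 1** *Consider $n$ copies of $p$ convex plants, under (A1)–(A3).*

(i) *$E_k\le C/\log(2+k/p)$ for all $n$ and $k$.*

(ii) *If $p=1$ and $\Psi$ is quadratic, then $E_k\le\sqrt{2/k}$ for all $n$ and $k$.*

*Proof* (i) We first recall the usual estimate for convex blocks, as in [8, 9]. By Proposition 1(i) and (2), a step that changes the price by $\delta$ lowers the cost by at least $\|\delta\|^2/2$. Hence all prices seen during sweep $k$ are within $\sqrt{2m\,n^2(E_{k-1}-E_k)}$ of the last one.

The diameters add up to $n$, so Proposition 1 gives $E_k^2\le2m(E_{k-1}-E_k)$. Starting from $E_1\le\frac12$, induction yields $E_k\le4m/k=4np/k$. Use this bound if $n\le\sqrt{k/p}$, and Theorem 1 otherwise.

(ii) For $k<4$, use $E_k\le\frac12$. Otherwise Lemmas 1 and 2 give $S(1)\le-2R(-1)\le4/k$. Also $S(h)\le h^2S(1)$. Insert this in (5), where the term $n/2$ is now absent. □

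The plants need not be copies of one another.

**Corollary 2** *Assume (A1)–(A3). Suppose that $\rho_i\le\rho_0$ for all $i$, and that the demand and all outputs are constant on each of $d$ fixed subintervals. Number the $m$ plants once, uniformly at random. With probability at least $1-\exp(-m^{1/4})$, for all starting points and all $k\ge1$,*
$$J(\mathbf z^k)-J^*\le\frac{CM(m\rho_0)^2}{\log(2+\min\{k,m/d\})}.$$
*If $\Psi$ is quadratic, the right-hand side can be replaced by*
$$CM(m\rho_0)^2\Big(\frac1{\sqrt k}+\frac1{\log(2+m/d)}\Big).$$

*Proof* Take $M=\rho_0=1$ and $0\in K_i$. Put $n=\lfloor\frac18(m/d)^{1/4}\rfloor$. If $n=0$, treat the whole list as one group and use $E_k\le\frac12$.

Otherwise put $p=\lceil m/n\rceil$, and add plants with $K_i=\{0\}$ until there are $np\le2m$ plants. Number this enlarged list at random and cut it into $n$ groups of size $p$. The added plants do not affect the algorithm.

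All prices lie in a $d$-dimensional ball $B$ of radius $np$ about $\lambda(0)$. The functions $e_i(\lambda)=\sigma_{K_i}(\lambda)-\sigma_{K_i}(\lambda(0))$ are 1-Lipschitz and bounded by $np$ on $B$. For a group $g$, put
$$\delta_g=\sum_{i\in g}e_i-\frac1n\sum_ie_i .$$
This function is $2p$-Lipschitz. Hoeffding's inequality for sampling without replacement [16] bounds the probability of $|\delta_g(\lambda)|>p^2/8$, at any one $\lambda$, by $2\exp(-m/(128n^3))$.

The ball $B$ has a $(p/16)$-net of at most $(33n)^d$ points. Therefore $|\delta_g|\le p^2/4$ on $B$ for all $g$, except with probability at most
$$2n(33n)^d\exp\Big(-\frac m{128n^3}\Big)\le\exp\Big(5dn-\frac m{128n^3}\Big)\le\exp(-m^{1/4}).$$
Outside this event the list is $(n,p)$-balanced, and Theorem 1 applies. □

## 6 Examples

The examples in this section show that the bounds are sharp. We take $\Psi(x)=x^2$. It is convenient to use the model problem

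$$\text{minimize }\ \Big\|\sum_ix_i\Big\|^2+\sum_i\tau_i,\qquad(x_i,\tau_i)\in\widehat K_i\subset V\times\mathbb R, \tag{7}$$

where $V$ is a finite-dimensional Euclidean space and each $\widehat K_i$ is compact. The variable $\tau_i$ represents the losses of plant $i$.

**Lemma 5** *Suppose that the first $k$ sweeps for (7) have unique minimizers at every step and leave an excess cost greater than $\Gamma$. Then there is a system (1) with a starting point from which every run leaves an excess cost greater than $\Gamma$ after $k$ sweeps. Convexity and equality of plants are preserved. The diameters are arbitrarily close to those of the projections of the $\widehat K_i$ on $V$.*

*Proof* Identify $V$ with a space of step functions of mean zero, and let $e_0$ be the constant function $T^{-1/2}$. For $\delta>0$ take
$$K_i=\{x-\delta\tau e_0:(x,\tau)\in\widehat K_i\},\qquad P_d=\frac{e_0}{2\delta}.$$
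For instance, let $H_i=\dot z_i$ and let $\Theta_i$ consist of the primitives, vanishing at $0$, of the elements of $K_i$. Then
$$J=\Big\|\sum x_i\Big\|^2+\sum\tau_i+\delta^2\Big(\sum\tau_i\Big)^2+\frac1{4\delta^2}.$$
Apart from the constant, this converges uniformly to (7) as $\delta\to0$. By compactness, uniqueness and induction on the step, the first $km$ iterates converge to those of (7). The optimal values converge as well. □

**Example 1 (identical convex plants).** This is essentially the example of Sun and Ye [11]. Let $n\ge8$ and $0<\mu\le n/20$. Take $V=\mathbb C$ and
$$\widehat K=\{(x,\tau):|x|\le3,\ \mu|x|^2\le\tau\le9\mu\}.$$

On the disc $|\zeta-2\pi\mathrm i|\le1$ we have $|1-e^{\zeta/n}|\le9/n$. Hence the map
$$\zeta\mapsto2\pi\mathrm i+\log\big(1+\mu(1-e^{\zeta/n})\big)$$
sends the disc into itself and has a fixed point. The number $w=e^{\zeta/n}\ne1$ then satisfies
$$w^n=1+\mu(1-w).$$
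This equation excludes $|w|<1$. Thus $2\operatorname{Re}(1-w)\le|1-w|^2$, and
$$1\le|w|^{2n}\le1+81(\mu+\mu^2)/n^2 .$$

The sequence $X_j=w^{-j}$ satisfies $|X_j|\le e$ for $j>-n$, and $(1+\mu)X_j=-\sum_{l=1}^{n-1}X_{j-l}$. With $\tau_j=\mu|X_j|^2$, it is therefore the unique run from $X_{1-n},\dots,X_0$. The optimal cost is $0$, and the cost after $k$ sweeps is at least $\mu n|w|^{-2nk}$. For $k\le n^2$ and $\mu=n/(20\sqrt k)$, this is at least

$$e^{-5}\,\frac{n^2}{20\sqrt k}. \tag{8}$$

If $\mu$ is fixed instead, a sweep removes only a fraction $O(n^{-2})$ of the error. So when only the hydro-plants are replicated, as in the experiment of [1], linear growth of the number of sweeps cannot be expected in general.

The next two examples use a superposition of waves, one for each scale in Lemma 4. Let $n$ be large and choose $L$ with $n/8<2^L\le n/4$. Let $\xi$ be a random variable with density $\frac{10}9x^{-2}$ on $[1,10]$. For a small absolute constant $\varepsilon\le10^{-5}$, put
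$$\theta=\frac{\varepsilon\xi}L,\qquad\omega_\ell=\frac{2\pi2^\ell-\theta}n\quad(0\le\ell\le L),$$
$$\alpha_0=\frac nL,\qquad\alpha_\ell=\frac n{2^\ell L^2}\quad(1\le\ell\le L).$$
Note that $0<\omega_\ell\le\pi/2$ and $\sum_\ell\alpha_\ell2^\ell=2n/L$. For $t\in\mathbb Z$ write $u=t/n+\frac12$ and $\Omega_\ell=2\pi2^\ell t/n$, and define
$$G(t)=\sum_{\ell=0}^L\alpha_\ell\,\mathbb E\cos\big(\omega_\ell t-\tfrac\theta2\big)=\sum_{\ell=0}^L\alpha_\ell\,\mathbb E\cos(\Omega_\ell-\theta u).$$

**Lemma 6** *If $\varepsilon$ is small enough, then $G(0)=G(-n)\ge n/(2L)$. For every other integer $t$,*
$$G(0)-G(t)\ge\begin{cases}1/(8L^2)&\text{if }|u|\le1,\\ \varepsilon^2n/(4L^3)&\text{if }|u|>1.\end{cases}$$

*Proof* The bound on $G(0)$ follows from $\cos(\theta/2)\ge\frac12$. Since $G(-n-t)=G(t)$, we may assume that $t\ge-n/2$.

Suppose that $1\le|t|\le n/2$. We have
$$\cos\tfrac\theta2-\cos\big(\omega_\ell t-\tfrac\theta2\big)\ge\tfrac12(1-\cos\omega_\ell t)-\tfrac\theta2\,\omega_\ell|t| .$$
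After weighting by $\alpha_\ell$, the negative terms add up to at most $20\pi\varepsilon|t|/L^2$.

Some $\ell\in\{0,\dots,L\}$ satisfies $\frac18<2^\ell|t|/n\le\frac12$. For this $\ell$ we have $1-\cos\omega_\ell t\ge\frac14$ and $\alpha_\ell\ge2|t|/L^2$. Hence
$$G(0)-G(t)\ge\big(\tfrac14-20\pi\varepsilon\big)\frac{|t|}{L^2}\ge\frac1{8L^2}.$$

Suppose now that $t>n/2$, so that $u>1$. Let $\chi$ be the characteristic function of $\xi$. We have $\mathbb E\xi^2=10$ and $\operatorname{Var}\xi>3$, so $|\chi(x)|\le1-\frac32x^2$ near $0$. As $\xi$ has a density, $|\chi|$ is bounded away from $1$ outside any neighbourhood of $0$. Put $\vartheta=\varepsilon/L$. If $\varepsilon$ is small, then for all $u\ge1$,
$$\mathbb E\cos(\Omega_\ell-\theta u)\le|\chi(\vartheta u)|\le1-\tfrac32\vartheta^2,\qquad\mathbb E\cos\tfrac\theta2\ge1-\tfrac54\vartheta^2 .$$
Thus $G(0)-G(t)\ge\alpha_0\vartheta^2/4$. □

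We fix such an $\varepsilon$ and introduce the positive random weights
$$w_\ell=\alpha_\ell\frac{\sin(\omega_\ell/2)}{\sin((\theta+\omega_\ell)/2)},\qquad w'_\ell=\alpha_\ell\frac{\tan(\omega_\ell/2)}{\sin(\theta/2)} .$$
They satisfy $w_\ell\le w'_\ell\le3\alpha_\ell\omega_\ell/\theta$, and therefore

$$\sum_\ell w_\ell\le\sum_\ell w'_\ell\le40/\varepsilon . \tag{9}$$

This bound keeps the diameters of the plants below an absolute constant. We again write $N=kn$.

**Example 2 (identical nonconvex plants).** Let $k$ be arbitrary. The sequence $\gamma(t)=\sum_\ell\mathbb E[w_\ell\cos\omega_\ell t]$ is positive semidefinite. Choose vectors $X_{1-n},\dots,X_N$ with $\langle X_j,X_{j'}\rangle=\gamma(j-j')$. Summing cosines and using $n\omega_\ell=2\pi2^\ell-\theta$, we obtain
$$\sum_{l=1}^{n-1}\gamma(t+l)=-G(t).$$

For a small $\eta>0$, give each of the $n$ plants the finite set of programmes
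$$\widehat K=\{(X_j,-\eta j):1-n\le j\le N\}\cup\{(0,-G(0))\}.$$
Start the plants at programmes $1-n,\dots,0$. We claim that step $j$ selects programme $j$, and only that one.

By induction, the other plants produce $Y=\sum_{l=1}^{n-1}X_{j-l}$. Apart from terms independent of the choice, programme $j+t$ costs
$$\gamma(0)-2G(t)-\eta(j+t),$$
and the programme with zero output costs $-G(0)$.

By Lemma 6, for small $\eta$ the first expression is uniquely minimized at $t=0$. The term $-\eta t$ breaks the tie with $t=-n$. The minimum is less than $-G(0)$, because $G(0)>\gamma(0)$ for large $n$. This proves the claim.

The cost after $k$ sweeps is at least $-\eta nN$. If all plants choose zero output, the cost is $-nG(0)$. For small $\eta$, the excess cost is therefore at least

$$\tfrac12nG(0)\ge\frac{n^2}{4L}. \tag{10}$$

**Example 3 (two kinds of convex plant).** Let $k\le\sqrt n$, and put $\omega'_\ell=(2\pi2^\ell+\theta)/n$. Choose vectors $X_j$ and $Z_j$, for $1-n\le j\le N$, in two orthogonal spaces, with respective correlations
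$$\gamma(t)=\sum_\ell\mathbb E[w'_\ell\cos\omega_\ell t],\qquad\gamma'(t)=\tfrac12\sum_\ell\mathbb E[w'_\ell\cos\omega'_\ell t].$$

Each copy consists of a plant A followed by a plant B. We shall arrange that the $j$-th copy to be updated selects $x_j=X_j+Z_j$ for A and $-Z_j$ for B. The initial outputs are given by the same formulas with $1-n\le j\le0$.

Plant B has no losses, and its outputs form the convex hull of $0$ and the $-Z_j$. Its unique best choice is always to cancel the $Z$-component of the total output, as required.

Just after the update of A, the intended total output is
$$Y_j=\sum_{l=0}^{n-1}X_{j-l}+Z_j-Z_{j-n}.$$
Thus $\phi(t):=\langle Y_j,x_{j+t}\rangle=\sum_{l=0}^{n-1}\gamma(t+l)+\gamma'(t)-\gamma'(t+n)$. We use the identities
$$\sum_{l=0}^{n-1}\cos\omega_\ell(t+l)=-\sin\tfrac\theta2\Big[\cot\tfrac{\omega_\ell}2\cos(\Omega_\ell-\theta u)+\sin(\Omega_\ell-\theta u)\Big],$$
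$$\tfrac12\big[\cos\omega'_\ell t-\cos\omega'_\ell(t+n)\big]=\sin\tfrac\theta2\,\sin(\Omega_\ell+\theta u).$$
They give $\phi(t)=-G(t)+e(t)$, where
$$e(t)=2\sum_\ell\mathbb E\big[w'_\ell\sin\tfrac\theta2\cos\Omega_\ell\sin\theta u\big].$$
By (9), $|e(t)|\le\Xi|u|$, where $\Xi=4000\varepsilon/L^2\le1/(16L^2)$.

We claim that, for large $n$,

$$\phi(t)-\phi(0)\ge\Xi t/n\qquad(|t|<N). \tag{11}$$

The case $t=0$ is trivial, and Lemma 6 covers the others:

- If $t=-n$, the left side is $e(-n)-e(0)\ge-\Xi$.
- If $|u|\le1$ and $t\ne0,-n$, it is at least $1/(8L^2)-\frac32\Xi\ge\Xi/2\ge\Xi t/n$.
- If $|u|>1$, it is at least $\varepsilon^2n/(4L^3)-(k+1)\Xi\ge k\Xi$, since $k\le\sqrt n$.

Following the classical construction of [17], define the convex function
$$\varphi(x)=\max_{1\le j\le N}\Big[-\frac{2\Xi j}n-2\langle Y_j,x-x_j\rangle\Big].$$
Let $K$ be the convex hull of $0$ and all the $x_j$, and give plant A the set
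$$\widehat K=\{(x,\tau):x\in K,\ \varphi(x)\le\tau\le\max_K\varphi\}.$$
Initially take $\tau=\varphi(x)$.

By (11), for $1\le j\le N$ we have $\varphi(x_j)=-2\Xi j/n$ and $-2Y_j\in\partial\varphi(x_j)$. Hence $x_j$ is the unique minimizer of $\|Y_j-x_j+x\|^2+\varphi(x)$, and the algorithm follows the intended sequence.

Its cost after $k$ sweeps is at least $-2\Xi kn$. If all outputs are zero, the cost can be made
$$n\varphi(0)\le2n\phi(0)\le n\big(\Xi-2G(0)\big).$$
For large $n$, the excess cost is therefore at least

$$nG(0)\ge\frac{n^2}{2L}. \tag{12}$$

**Theorem 2** *Let $\Psi(x)=x^2$. There are absolute constants $c>0$ and $n_0$ such that each of the following holds for some replicated system satisfying (A1)–(A3) and some starting point, however ties are broken.*

(i) *For given $n\ge n_0$ and $k\ge1$, with $p=1$: $\ E_k\ge c\,(k^{-1/2}+1/\log n)$.*

(ii) *For given $k\ge1$ and some $n$, with $p=1$ and convex plants: $\ E_k\ge c\,k^{-1/2}$.*

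(iii) *For given $k\ge1$ and some $n$, with $p=2$ and convex plants: $\ E_k\ge c/\log(2+k)$.*

*Proof* In Examples 1–3 all minimizers are unique and the diameters of the outputs are bounded by an absolute constant. Lemma 5 turns them into systems of the form (1).

For (i), use the better of (8) and (10) when $k\le n^2$. When $k>n^2$, use (10) and $k^{-1/2}\le1/\log n$. For (ii), use (8) with $n=\max\{8,k\}$. For (iii), use (12) with $n=\max\{n_0,k^2\}$. □

Adding plants with a single admissible output extends (iii) to any $p\ge2$. Theorems 1 and 2 and Corollary 1 thus prove the table in the Introduction.

**Example 4 (an unbalanced list).** Some condition on the numbering is necessary, even for convex plants and three time periods. We use the familiar example of successive projections onto slowly rotating lines.

Identify with $\mathbb C$ the functions of mean zero that are constant on three equal periods. Let $m\ge4$ and $b=\sin(\pi/m)$. Give plant $r$ the segment $[-b,b]\,e^{\mathrm i\pi r/m}$. Take the demand to be a constant plus $\mathrm i$, and start from zero output.

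After $j$ steps, the nonconstant part of the thermal power is $\mathrm i\,e^{\mathrm i\pi j/m}\cos^j(\pi/m)$. No bound becomes restrictive, because the moves of each plant alternate in sign and decrease in size, starting from at most $b$.

On the other hand, $b\sum_{r=1}^{m-1}e^{\mathrm i\pi r/m}=2\mathrm i\cos^2(\pi/2m)$, so the total output $\mathrm i$ is admissible. Hence
$$J(\mathbf z^k)-J^*=\cos^{2mk}(\pi/m)\ge c\qquad\text{for all }k\le m,$$
although the diameters add up to at most $2\pi$. No rate independent of $m$ can therefore hold for every numbering.

## 7 Conclusions

For replicated, hydraulically independent plants that are optimized exactly, cyclic coordinate descent approaches the global minimum without any convexity or smoothness of the plants. For a quadratic thermal cost, its worst-case normalized error is of order $k^{-1/2}+1/\log n$, and neither term can be improved. For convex plants, passing from one kind of plant to two changes the best rate valid for all $n$ from $k^{-1/2}$ to $1/\log k$.

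These are statements about orders of magnitude. The constants have not been optimized and give no useful numerical bound for a system with ten plants.

Three questions remain open here. The first is whether the term $k^{-1/2}$ in Theorem 1 holds for non-quadratic thermal costs. The second is whether the logarithm can be removed for the physical generation model of [1]. The third is what survives when the plants of a coupled basin are updated separately.
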